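# ADJUSTABLE ROBUST 1-MEDIAN LOCATION ON A TREE IN LINEAR TIME AFTER SORTING

Claude

*Autonomous unpublished manuscript*

**Abstract** In the adjustable robust 1-median problem, a facility is placed on a tree with $n$ vertices and may be moved, at a cost, once one of $k$ listed scenarios is realized. Shigeno solved the problem in $O(nk^2)$ time for weights and exchange costs of arbitrary sign. We solve it deterministically in $O(nk)$ time plus the time to sort at most $k$ numbers per edge. On a word RAM, the total time is $O(nk)$, which is linear in the input size, when the data are polynomially bounded integers. It is $O(nk\log\log k)$ for any integers that fit in a word. For real data, we prove that the complexity in the algebraic computation tree model is $\Theta(nk\log k)$. The lower bound holds on a path, even if only the weights, or only the exchange costs, may be negative.

**Keywords:** Robust optimization, location problem, parametric search, lower bound

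## 1. Introduction

The site of a facility often has to be chosen before demands and travel times are known. Robust optimization protects such a decision by judging it in its least favorable scenario. Kouvelis and Yu [13] developed this approach for discrete problems, including 1-median location on a tree. Burkard and Dollani [4] studied robust location on trees whose vertices may have negative weights.

Shigeno [17] allowed the facility to be moved after the scenario is revealed, on payment of an exchange cost. For a tree with $n$ vertices and $k$ explicitly listed scenarios, the main theorem of [17] solves this problem in $O(nk^2)$ time. A second theorem gives $O(nk)$ time when the weights are nonnegative and the exchange costs are positive. We know of no later bound stated for the problem. However, $O(nk\log k)$ follows at once by applying Hershberger's upper envelope algorithm [12] to the functions derived in [17], so we regard this as the bound to be improved.

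This paper shows that the only obstacle to linear time is sorting. We prove the following for both the absolute and the deviation criterion, with weights and exchange costs of arbitrary sign.

- The problem can be solved deterministically in $O(nk)$ time plus the time to sort at most $k$ numbers per edge (Theorem 3.1).
- On a word RAM, polynomially bounded integer data need only $O(nk)$ time in total. Arbitrary word-size integers need $O(nk\log\log k)$ deterministic time, or $O(nk\sqrt{\log\log k})$ expected time (Theorem 3.2).
- For real data, algebraic computation trees need $\Omega(nk\log k)$ steps, even with zero-error randomization (Theorem 3.3). The linear bound of [17] therefore fails in this model if either of its two sign conditions is dropped.

Our algorithm finds the lowest point of an upper envelope without constructing the envelope. The closest result of this kind that we know is the linear algorithm of Burkard, Dollani, Lin and Rote [5] for the obnoxious center of a path. It corresponds to symmetric tent functions of equal height. We use Megiddo's parametric search [15] and, following Cole [6], let parts of the simulated computation run ahead of others. The idea of reaching linear time by making the feasibility test cheaper during the search is due to Frederickson [8, 9]. Fernández-Baca and Slutzki [7] developed it for graphs of bounded tree-width. What makes it applicable here is a logarithmic-time merging rule for level sets. Our lower bound uses Ben-Or's theorem [1] and is modeled on lower bounds for gap problems, such as that of Lee and Wu [14].

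## 2. Adjustable Robust Optimization

Consider a set $X$ of solutions and a finite set $S$ of scenarios. In scenario $s$, a solution $y$ costs $f^s(y)$, and replacing $x$ by $y$ costs $c^s(x,y)$. A decision maker who has chosen $x$ and then learns $s$ pays

$$Z^s(x)=\min_{y\in X}\bigl(f^s(y)+c^s(x,y)\bigr).$$

Motivated by the adjustable linear programs of Ben-Tal et al. [2], Shigeno [17] introduced the absolute and deviation problems

$$(\mathrm{ARO})_A\quad \min_{x\in X}\max_{s\in S}Z^s(x),\qquad\qquad (\mathrm{ARO})_D\quad \min_{x\in X}\max_{s\in S}\Bigl(Z^s(x)-\min_{y\in X}f^s(y)\Bigr).$$

We treat them together. Put $b^s=0$ for $(\mathrm{ARO})_A$ and $b^s=\min_y f^s(y)$ for $(\mathrm{ARO})_D$. In both cases the task is to minimize

$$Z(x)=\max_{s\in S}\bigl(Z^s(x)-b^s\bigr).$$

## 3. Complexity of Adjustable Robust 1-median Location on a Tree

### 3.1. Problem formulation

Let $G=(V,T)$ be a tree, and put $n=|V|\ge2$ and $k=|S|\ge2$. A scenario $s$ specifies real vertex weights $w^s(v)$, positive edge lengths $d^s(p,q)$, and real exchange costs $c^s(p,q)$ for moving along an edge from $p$ to $q$. We allow $c^s(p,q)\ne c^s(q,p)$. The input thus consists of $\Theta(nk)$ numbers.

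The solutions are the points of $G$, including inner points of edges. The points of an edge $(p,q)$ are written $x(t)$, $0\le t\le1$, where $x(t)$ lies at the fraction $t$ of the way from $p$ to $q$ in every scenario. A part of an edge carries the corresponding fraction of its length and exchange cost. Summing along the unique path from $x$ to $y$ defines $d^s(x,y)$ and $c^s(x,y)$. The service cost is

$$f^s(y)=\sum_{v\in V}w^s(v)\,d^s(v,y).$$

Unless the word RAM is mentioned, the operations on input numbers are $+,-,\times,\div$ and comparisons, each at unit cost.

For an edge $(p,q)$, let $V_{p\leftarrow q}$ be the set of vertices that remain connected to $p$ when the edge is removed, and put

$$F^s_{p\leftarrow q}=\min\{f^s(v)+c^s(p,v)\mid v\in V_{p\leftarrow q}\}.$$

The following lemma is from [17, Section 3.2]. We include a short proof.

**Lemma 3.1** *On an edge $(p,q)$,*

$$Z^s(x(t))=\min\bigl\{F^s_{p\leftarrow q}+t\,c^s(q,p),\ \ F^s_{q\leftarrow p}+(1-t)\,c^s(p,q),\ \ (1-t)f^s(p)+tf^s(q)\bigr\}.\tag{3.1}$$

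*The coefficients in (3.1) and the numbers $b^s$ can be computed for all edges and scenarios in $O(nk)$ time.*

**Proof.** Let $x=x(t)$. The function $y\mapsto f^s(y)+c^s(x,y)$ is affine between $p$ and $x$, between $x$ and $q$, and on every other edge. Hence its minimum is attained at a vertex or at $x$. This gives (3.1).

Fix $s$ and root the tree. The total weights of all subtrees and the value of $f^s$ at the root take $O(n)$ time to compute. The other vertex values follow from

$$f^s(q)-f^s(p)=d^s(p,q)\Bigl(\sum_{v\in V_{p\leftarrow q}}w^s(v)-\sum_{v\in V_{q\leftarrow p}}w^s(v)\Bigr),$$

and the least of them is $\min_y f^s(y)$. Next, $F^s_{p\leftarrow q}$ is the least of $f^s(p)$ and the terms $c^s(p,v)+F^s_{v\leftarrow p}$ for the neighbors $v\ne q$ of $p$. An upward pass evaluates this recurrence when $q$ is the parent of $p$. A downward pass evaluates it when $q$ is a child of $p$, using the two smallest terms at $p$. Both passes take $O(n)$ time. □

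### 3.2. Algorithm

Fix an edge $e$, and put

$$g_s(t)=Z^s(x(t))-b^s,\qquad g(t)=\max_s g_s(t),\qquad \lambda^*=\min_{0\le t\le1}g(t).$$

By Lemma 3.1, $g_s$ is the minimum of three affine functions, which we call its *lines*. In particular, $g_s$ is concave.

Choose a maximizer $\mu_s$ of $g_s$ on $[0,1]$, taking $0$ or $1$ whenever possible, and otherwise a crossing point of two of its lines. We call $\mu_s$ the *peak* of $g_s$. It can be found in constant time. Let $k_e$ be the number of scenarios whose peak is *interior*, that is, lies in $(0,1)$. Sorting these $k_e$ numbers puts all the peaks in order.

Suppose that this has been done. After repeating the last function if necessary, we have functions $g_1,\dots,g_K$ with

$$\mu_1\le\dots\le\mu_K,\qquad K=2^H<2k.$$

We shall minimize $g$ in $O(K)$ further time.

For a real number $\lambda$, define $I_s(\lambda)=\{t\in[0,1]\mid g_s(t)\ge\lambda\}$. This set is either empty or a closed interval containing $\mu_s$. Moreover,

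$$\lambda\le\lambda^*\iff \bigcup_{s=1}^K I_s(\lambda)=[0,1].\tag{3.2}$$

Let $B$ be the complete binary tree with leaves $1,\dots,K$ from left to right. Leaves have height $0$, so there are $K/2^i$ nodes of height $i$. For a node $\nu$, consider the union of $I_s(\lambda)$ over the leaves $s$ below $\nu$. Let $L_\nu(\lambda)$ be the list of its connected components from left to right.

**Lemma 3.2** *Let $\nu'$ and $\nu''$ be the left and right children of a node. Remove the last interval of $L_{\nu'}(\lambda)$ and the first interval of $L_{\nu''}(\lambda)$, where these exist. Then every remaining interval of the former list lies strictly to the left of every remaining interval of the latter.*

**Proof.** Let $\mu$ be the largest peak below $\nu'$. The last interval of $L_{\nu'}(\lambda)$ contains a peak that is at most $\mu$, so all earlier intervals lie in $[0,\mu)$. The first interval of $L_{\nu''}(\lambda)$ contains a peak that is at least $\mu$, so all later intervals lie in $(\mu,1]$. □

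Thus two lists can be merged by one concatenation and at most two insertions. In the next lemma, a *test* asks whether a given affine function of $\lambda$ is negative, zero or positive.

**Lemma 3.3** *There are an absolute integer constant $C\ge 1$ and, for each node $\nu$ of height $i$, a routine $\mathrm{MERGE}(\nu)$ with the following properties.*

*(a) It builds $L_\nu(\lambda)$ in $O(i+1)$ time from the lists of the children of $\nu$, if any, and leaves those lists unchanged.*

*(b) It stores interval endpoints as affine functions of $\lambda$, and it accesses $\lambda$ only through exactly $C(i+1)$ tests.*

*(c) At the root, it also decides whether $\lambda\le\lambda^*$. If not, it returns an affine function $\tau$ with $\tau(\lambda)\in[0,1]$ and $g(\tau(\lambda))\le\lambda$.*

**Proof.** At a leaf, we intersect $[0,1]$ with three sets of the form $\{t\mid\sigma t+\eta\ge\lambda\}$. This takes a constant number of tests. Each resulting endpoint is $0$, $1$, or $(\lambda-\eta)/\sigma$ for a line with $\sigma\ne0$. All later endpoints are copies of these, so comparing two endpoints is a test.

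We store a nonempty list in the leaves of a binary search tree, whose nodes we call *cells*. Each cell records the first and last intervals below it. Cells are never modified; we use path copying as in [16]. Two nonempty lists are concatenated by creating a new root cell. This takes constant time and adds one to the larger depth. Concatenation with an empty list returns the other list.

Suppose that a condition holds exactly on a prefix of a list. We split off this prefix as follows. A list with one interval is handled directly. Otherwise, let $A_1$ and $A_2$ be the two subtrees of the root cell.

- If the last interval of $A_1$ satisfies the condition, recursively split $A_2$ into $(P,Q)$ and return $(A_1P,\,Q)$.
- If not, recursively split $A_1$ into $(P,Q)$ and return $(P,\,QA_2)$.

For a tree of depth $D$, this takes $O(D+1)$ time, and both outputs have depth at most $D$. The first or last interval can be removed within the same bounds.

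To insert an interval $[t_1,t_2]$, split off the intervals with right endpoint less than $t_1$. From the rest, split off those with left endpoint at most $t_2$. This middle part consists of exactly the intervals that meet $[t_1,t_2]$. Their union with $[t_1,t_2]$ is one interval, determined by $t_1$, $t_2$ and the first and last members of the middle part. Concatenate the left part, this interval and the right part. The depth grows by at most two.

At an inner node of $B$, remove the two intervals named in Lemma 3.2, concatenate the remaining lists, and insert the removed intervals. The result is $L_\nu(\lambda)$, and the depth has grown by at most five. Lists at height $i$ therefore have depth at most $5i$, which proves (a). Adding dummy tests gives (b).

For (c), inspect the first interval of the root list. If it is $[0,1]$, then $\lambda\le\lambda^*$ by (3.2). Otherwise $\lambda>\lambda^*$, and there are two cases. If $0$ is not covered, return $\tau=0$. If the first interval is $[0,t_2]$ with $t_2<1$, return the function that represents $t_2$. In that case $g<\lambda$ immediately to the right of $t_2$, so $g(t_2)\le\lambda$ by continuity. □

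We now run these routines without fixing $\lambda$. We maintain bounds $\alpha\le\lambda^*<\beta$. A test is *resolved* if its answer is the same for all $\lambda$ in the open interval $(\alpha,\beta)$, and only resolved tests are answered. The affine function of an unresolved test has exactly one zero, which lies in $(\alpha,\beta)$.

A node is *finished* when its routine has ended. The routine of an inner node is started as soon as both children are finished, and is run up to its first test. A node that has started but not finished is *active*. It is in *state* $(i,j)$ if it has height $i$ and is waiting at its $j$-th test.

**ROUND$(i,j)$**

1. Collect the set $A$ of nodes in state $(i,j)$. If all their pending tests are resolved, go to Line 4.
2. Let $\lambda$ be a median of the zeros of their unresolved pending tests.
3. Decide whether $\lambda\le\lambda^*$ by running MERGE with this value at all unfinished nodes, from the bottom up. These runs start from the beginning, use temporary storage, and read the stored lists of finished nodes. Set $\alpha=\lambda$ if $\lambda\le\lambda^*$, and $\beta=\lambda$ otherwise.
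4. For each node of $A$ whose pending test is resolved, answer that test and continue its routine to the next test or to the end.

**SEARCH**

1. Set $\alpha=-\infty$ and $\beta=+\infty$. Run the routine of each leaf up to its first test.
2. For $h=1,\dots,H+1$, perform *stage $h$*: go through the states $(i,j)$ with $0\le i<h$ and $1\le j\le C(i+1)$ in lexicographic order, and call ROUND$(i,j)$ $h$ times for each.
3. Return $\alpha$ and $\tau(\alpha)$, where $\tau$ is the function produced at the root.

The interval $(\alpha,\beta)$ only shrinks. Hence every answer already given, and so the list of every finished node, is correct for all $\lambda$ in the current interval. This justifies Line 3 of ROUND.

**Lemma 3.4** *SEARCH runs in $O(K)$ time, and every node is finished after stage $H+1$.*

**Proof.** Let $R$ denote the sum of $\operatorname{height}(\nu)+1$ over the unfinished nodes $\nu$. This quantity never increases.

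The parent of an unfinished node is unfinished, so a traversal from the root finds all unfinished nodes in $O(R+1)$ time. A median can be selected deterministically in linear time [3]. By Lemma 3.3, a round therefore takes $O(R+1)$ time.

In ROUND$(i,j)$, at most half of the zeros remain inside the new open interval. Thus at most $|A|/2$ nodes remain in state $(i,j)$. Every node that changes its state or becomes active in this round enters a lexicographically later state, unless it finishes. Consequently, once stage $h$ has reached $(i,j)$, no node enters that state for the rest of the stage. After stage $h$,

$$\text{each state }(i,j)\text{ with }i<h\text{ contains at most }K/2^{i+h}\text{ nodes.}\tag{3.3}$$

The number of active nodes of height less than $h$ is then at most

$$\sum_{i\ge0}C(i+1)\frac{K}{2^{i+h}}=\frac{4CK}{2^h}.$$

Every unfinished node is active or has an active descendant. So at most $4ChK/2^h$ unfinished nodes have height less than $h$, and each contributes at most $h$ to $R$. The nodes of height at least $h$ contribute at most $\sum_{i\ge h}(i+1)K/2^i=(2h+4)K/2^h$. Hence, after stage $h$,

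$$R\le(4Ch^2+2h+4)\,\frac{K}{2^h}.\tag{3.4}$$

This also holds at the start, with $h=0$.

Stage $h$ has $O(h^3)$ rounds. By (3.4) for $h-1$, and since $K/2^h\ge1/2$, each takes $O(h^2K/2^h)$ time. The total is

$$O\Bigl(K\sum_{h\ge1}h^5/2^h\Bigr)=O(K).$$

For $h=H+1$, the bound in (3.3) is less than one for every state. No node is then active, so all nodes are finished. □

**Lemma 3.5** *SEARCH returns $\lambda^*$ and a minimizer of $g$.*

**Proof.** At the end, the output of the root is correct for every $\lambda\in(\alpha,\beta)$. Since $\alpha\le\lambda^*<\beta$, some of these values exceed $\lambda^*$. The root has therefore answered "$\lambda>\lambda^*$" and produced $\tau$. This answer holds throughout $(\alpha,\beta)$, which forces $\alpha=\lambda^*$.

For every $\lambda\in(\alpha,\beta)$ we have $\tau(\lambda)\in[0,1]$ and $g(\tau(\lambda))\le\lambda$. Letting $\lambda$ decrease to $\alpha$ gives $\tau(\alpha)\in[0,1]$ and $g(\tau(\alpha))\le\lambda^*$. □

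The complete algorithm computes all lines and peaks by Lemma 3.1, sorts the interior peaks of each edge, calls SEARCH on each edge, and outputs the best of the $n-1$ points found. We have proved the following.

**Theorem 3.1** *For weights and exchange costs of arbitrary sign, $(\mathrm{ARO})_A$ and $(\mathrm{ARO})_D$ for 1-median location on a tree can be solved deterministically in $O(nk)$ time plus the time to sort the $k_e\le k$ interior peaks of each edge $e$. With comparison sorting, the total time is*

$$O\Bigl(nk+\sum_{e\in T}k_e\log(k_e+1)\Bigr),$$

*which is $O(nk\log k)$ in the worst case.* □

### 3.3. Speeding up the sorting step

We first identify scenarios that need no sorting. The next lemma is a variant of [17, Lemma 3.4] that allows zero exchange costs.

**Lemma 3.6** *A scenario with nonnegative weights and nonnegative exchange costs has no interior peak on any edge.*

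**Proof.** Let $z$ be a vertex minimizing $f^s$. Since $f^s$ is convex along paths, it is nondecreasing along every path that starts at $z$. Let $x$ lie on the path from $z$ to $x'$, and let $y$ attain $Z^s(x')$.

If $x$ lies on the path from $x'$ to $y$, then $c^s(x,y)\le c^s(x',y)$, so $Z^s(x)\le Z^s(x')$. Otherwise $x$ lies on the path from $z$ to $y$, and

$$Z^s(x)\le f^s(x)\le f^s(y)\le Z^s(x').$$

Thus $Z^s$ is monotone on each edge and attains its maximum there at an endpoint. □

**Corollary 3.1** *If at most $r$ scenarios contain a negative weight or a negative exchange cost, both problems can be solved in $O(nk+nr\log(r+1))$ time. This is $O(nk)$ when $r=O(k/\log k)$.* □

The case $r=0$ contains Theorem 3.2 of [17].

For integer data, no sign condition is needed. We use a word RAM with the usual operations, including multiplication and integer division. On this machine, $N$ integers of $O(1)$ words each can be sorted in $O(N\log\log N)$ deterministic time [10] and in $O(N\sqrt{\log\log N})$ expected time [11]. Iterated logarithms in running times are understood to be at least one.

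**Theorem 3.2** *Suppose that all weights, lengths and exchange costs are integers of absolute value at most $U$. On a word RAM with word length $\Omega(\log(nkU))$, both $(\mathrm{ARO})_A$ and $(\mathrm{ARO})_D$ for 1-median location on a tree can be solved exactly*

*(a) in $O(nk)$ deterministic time if $U\le(nk)^{O(1)}$;*

*(b) in $O(nk\log\log k)$ deterministic time, or $O(nk\sqrt{\log\log k})$ expected time, for every $U$.*

**Proof.** We have $|f^s(v)|\le n^2U^2$ and $|F^s_{p\leftarrow q}|\le2n^2U^2$. Hence every line has integer coefficients of absolute value at most $M=4n^2U^2$.

A test, other than a dummy one, either compares $\lambda$ with a coefficient or compares two functions of the form $0$, $1$ or $(\lambda-\eta)/\sigma$. Its zero is therefore a ratio of integers of absolute value $O(M^2)$. All trial values of $\lambda$, and all finite values of $\alpha$ and $\beta$, are such zeros. It follows that every number used, including the output, is a fraction with $O(\log M)$ bits. So each arithmetic step in Theorem 3.1 can be carried out exactly in constant time.

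An interior peak is a crossing point of two lines, so it is a fraction with denominator at most $2M$. Two different interior peaks differ by at least $1/(4M^2)$. Sorting the integer keys $\lfloor4M^2\mu_s\rfloor$ therefore sorts the peaks.

For (a), sort the keys of all edges together by radix sort in base $nk$. There are fewer than $nk$ keys, each with $O(1)$ digits, so this takes $O(nk)$ time. One scan then distributes them to their edges in sorted order. For (b), apply [10] or [11] to each edge separately. □

### 3.4. A lower bound for real data

We now show that the factor $\log k$ cannot be avoided for real data, and that it multiplies the whole input size. We use the following theorem of Ben-Or [1]. There are absolute constants $c_1,c_2>0$ such that an algebraic computation tree deciding membership in a subset of $\mathbb R^N$ with $\ell$ connected components has depth at least

$$c_1\log\ell-c_2N.\tag{3.5}$$

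In this subsection $G$ is a path with unit edge lengths. We identify it with $[0,n-1]$, with vertices at the integers.

**Lemma 3.7** *Let $\psi:[0,n-1]\to\mathbb R$ be affine on each edge, and put $\delta_j=\psi(j+1)-\psi(j)$ for $0\le j\le n-2$.*

*(a) Weights for which $f^s=\psi$ can be computed in $O(n)$ operations.*

*(b) Suppose that $|\psi|\le1$, and that there are vertices $z<z'$ with $\psi(z)=1$, $\psi(z')=-1$, $\psi\ge0$ on $[0,z]$ and $\psi\le0$ on $[z',n-1]$. If all weights are zero and $c^s(j,j+1)=c^s(j+1,j)=\delta_j$, then $Z^s=-1-|\psi|$.*

**Proof.** (a) Put $\omega=(\psi(0)+\psi(n-1))/(n-1)$, $\delta_{-1}=-\omega$ and $\delta_{n-1}=\omega$. Define $w^s(j)=(\delta_j-\delta_{j-1})/2$. The total weight is $\omega$, and the slope of $f^s$ on $[j,j+1]$ is $2\sum_{i\le j}w^s(i)-\omega=\delta_j$. Hence $f^s-\psi$ is constant. The constant is zero because

$$f^s(0)+f^s(n-1)=(n-1)\omega=\psi(0)+\psi(n-1).$$

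(b) The cost $c^s(x,y)$ equals $\psi(y)-\psi(x)$ for $y\ge x$, and $\psi(x)-\psi(y)$ for $y\le x$. It is thus at least $-1-|\psi(x)|$. Equality holds for $y=z'$ when $x\le z'$ and $\psi(x)\ge0$. It holds for $y=z$ when $x\ge z$ and $\psi(x)\le0$. Every $x$ satisfies one of these two conditions. □

Let $n\ge12$ and $k\ge3$, and put

$$m=\lfloor n/4\rfloor-1\ge2,\qquad \kappa=k-2,\qquad \rho=\frac1{2\kappa}.$$

Divide the vertices, from left to right, into a left tail of two vertices, $m$ blocks $u_i,p_i,q_i,v_i$ ($1\le i\le m$), and a right tail of at least two vertices. Let $\Pi$ be the set of $m\times\kappa$ matrices in which every row is a permutation of $\rho,3\rho,\dots,(2\kappa-1)\rho$. Thus $|\Pi|=(\kappa!)^m$.

We consider two classes of instances on this path:

- **(I)** all exchange costs equal $1$, and the weights are arbitrary;
- **(II)** all weights equal $0$, and the exchange costs are symmetric but otherwise arbitrary.

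Put $\gamma=2$ for class (I) and $\gamma=-1$ for class (II).

**Lemma 3.8** *For either class, a matrix $a\in[0,1]^{m\times\kappa}$ can be transformed in $O(nk)$ operations into an instance with $k$ scenarios on which $(\mathrm{ARO})_A$ and $(\mathrm{ARO})_D$ coincide, and whose optimal value is at least $\gamma-\rho$ if and only if $a\in\Pi$.*

**Proof.** We construct scenarios $1,\dots,\kappa,s',s''$ with three properties.

- (P1) On the edge $(p_i,q_i)$, we have $Z^j(x(t))=\gamma-|t-a_{ij}|$ for $1\le j\le\kappa$.
- (P2) The inequality $\max\{Z^{s'}(x),Z^{s''}(x)\}<\gamma-\rho$ holds exactly at the inner points of the edges $(p_i,q_i)$.
- (P3) Every scenario has $\min_y f^s(y)=0$.

These properties suffice. By (P3), the two problems coincide. By (P1) and (P2), the optimal value is at least $\gamma-\rho$ exactly when, for every $i$, the closed intervals $[a_{ij}-\rho,a_{ij}+\rho]$ cover $(0,1)$, and hence $[0,1]$. These $\kappa$ intervals have total length one. So they cover $[0,1]$ exactly when they tile it, and this holds for every $i$ exactly when $a\in\Pi$.

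*Class (I).* By Lemma 3.7(a), we may prescribe the vertex values of each $f^s$. For $1\le j\le\kappa$, let $f^j$ be $0$ on the vertices of both tails, and put

$$f^j(u_i)=1-a_{ij},\qquad f^j(p_i)=f^j(q_i)=2,\qquad f^j(v_i)=a_{ij}.$$

Start from $x(t)$ on $(p_i,q_i)$. Moving to $u_i$ gives total cost $2+t-a_{ij}$, and moving to $v_i$ gives $2-t+a_{ij}$. Staying, or moving to $p_i$ or $q_i$, gives at least $2$. So does moving to any other vertex, since it is at distance at least $2$ and $f^j\ge0$. This proves (P1).

Let $f^{s'}$ equal $2-\rho$ at every vertex, except that

$$f^{s'}(0)=0,\qquad f^{s'}(1)=1,\qquad f^{s'}(q_i)=1-\rho\quad(1\le i\le m).$$

Let $f^{s''}$ equal $2-\rho$ at every vertex, except that

$$f^{s''}(n-1)=0,\qquad f^{s''}(n-2)=1,\qquad f^{s''}(p_i)=1-\rho\quad(1\le i\le m).$$

All slopes of these two functions lie in $[-1,1]$. Moving therefore never helps, so $Z^{s'}=f^{s'}$ and $Z^{s''}=f^{s''}$. The first function is below $2-\rho$ exactly on $[0,2)$ and on the open intervals from $p_i$ to $v_i$. The second is below $2-\rho$ exactly on $(n-3,n-1]$ and on the open intervals from $u_i$ to $q_i$. Intersecting these sets gives (P2). Property (P3) is clear from the prescribed values.

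*Class (II).* Here (P3) is immediate. We specify each scenario by a function $\psi^s$ as in Lemma 3.7(b). For $1\le j\le\kappa$, let $\psi^j$ be $1$ on the left tail and $-1$ on the right tail, and put

$$\psi^j(u_i)=\psi^j(v_i)=0,\qquad \psi^j(p_i)=-a_{ij},\qquad \psi^j(q_i)=1-a_{ij}.$$

The lemma applies with $z=0$ and $z'=n-1$, and gives (P1).

Let $|\psi^{s'}|$ be $1$ at each $q_i$ and $\rho$ at all other vertices. Let $|\psi^{s''}|$ be $1$ at each $p_i$ and $\rho$ at all other vertices. Give both functions the positive sign on the vertices of the left tail and the first block, and the negative sign on the remaining vertices. The lemma applies with $(z,z')=(q_1,q_2)$ and $(p_1,p_2)$, respectively. We have $|\psi^{s'}|>\rho$ exactly on the open intervals from $p_i$ to $v_i$, and $|\psi^{s''}|>\rho$ exactly on the open intervals from $u_i$ to $q_i$. This gives (P2). □

**Theorem 3.3** *There are constants $\varepsilon>0$ and $k_0$ such that the following holds for all $n\ge12$ and $k\ge k_0$. Every algebraic computation tree that finds the optimal value or an optimal point of $(\mathrm{ARO})_A$, or of $(\mathrm{ARO})_D$, has depth at least $\varepsilon nk\log k$. This is true even on a path with unit lengths, with the instances restricted to class (I) or to class (II). The same bound holds for the worst-case expected number of steps of a randomized algebraic computation tree that is always correct.*

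**Proof.** Consider a probability distribution over correct trees that takes at most $\theta$ expected steps on every instance of the class. A deterministic tree is a special case. By averaging, some tree takes at most $\theta$ steps on average over the instances built from $a\in\Pi$. It thus takes at most $2\theta$ steps on at least half of them.

Form a new tree with input $a\in\mathbb R^{m\times\kappa}$ as follows.

1. Reject unless all entries of $a$ lie in $[0,1]$.
2. Build the instance of Lemma 3.8 and run the chosen tree on it. Reject if it has not stopped after $2\theta$ steps.
3. If the output is a point, evaluate $Z$ there by Lemma 3.1. Accept exactly when the optimal value is at least $\gamma-\rho$.

The new tree has depth at most $2\theta+O(nk)$. It accepts a subset of the finite set $\Pi$ with at least $(\kappa!)^m/2$ points, and each point is a connected component. By (3.5),

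$$2\theta+O(nk)\ \ge\ c_1\log\frac{(\kappa!)^m}{2}-c_2m\kappa.$$

Since $m=\Theta(n)$ and $\log(\kappa!)=\Theta(k\log k)$, we obtain $\theta\ge\varepsilon nk\log k$ once $k$ exceeds an absolute constant. □

Theorems 3.1 and 3.3 together give the following.

**Corollary 3.2** *In the algebraic computation tree model, the worst-case complexity of both $(\mathrm{ARO})_A$ and $(\mathrm{ARO})_D$ for 1-median location on a tree is $\Theta(nk\log k)$ for $n\ge12$ and $k\ge k_0$.* □

The term $nr\log(r+1)$ in Corollary 3.1 is also necessary in this model when $n\ge12$ and $k_0\le r\le k$. To see this, build the instance of class (I) with $r$ scenarios, and add $k-r$ scenarios with zero weights and unit exchange costs. The added scenarios have $Z^s=0$ and do not change $Z$, so the same proof applies.

## 4. Conclusion

We have shown that adjustable robust 1-median location on a tree takes linear time once the peaks on each edge are sorted. This determines the complexity in two settings. It is $\Theta(nk\log k)$ for real data in the algebraic computation tree model, and it is linear for polynomially bounded integer data on a word RAM. For arbitrary word-size integers, our expected bound exceeds the input size by a factor $O(\sqrt{\log\log k})$, which comes entirely from sorting. Whether that factor can be removed remains open.
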